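# THE OPTIMAL COST OF RATIONAL TURNING BANDS FOR SELF-SIMILAR ANISOTROPIC FRACTIONAL BROWNIAN FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The turning-band method of Biermé, Moisan and Richard (2015) uses bands directed by integer vectors. Up to a logarithm, the cost of a band is proportional to the $\ell^1$ length of its vector, called its height. We find, in every dimension $d\ge2$, the least total height with which a uniform relative variogram error $\delta$ can be reached. Suppose that the Hurst index $H$ is constant, and that the topothesy function is bounded above and below on finitely many polyhedral cones and vanishes elsewhere. Then this height has the exact order
$$\delta^{-\frac{2(d-1)}{d+4H}-\frac{d-1}{d(1+2H)}},$$
which is $\delta^{-3/(2+4H)}$ in the plane. For $d\ge3$ an arithmetic obstruction makes it polynomially larger than the cost of the same number of shortest integer vectors. We also find the exact order for $L^q$ errors with $q\ge2$. For $q<2$ and smooth topothesy we find the optimal number of bands. Finally, we prove that the search range proposed by those authors for their Dynamic Programming algorithm contains an optimum for every superadditive cost, and show that this can fail for zero-padded transforms.

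*Mathematics Subject Classification.* 60G60; 60G22; 65D32; 11K38.

*Key words and phrases.* Turning bands; fractional Brownian field; lower bound; rational direction; positive cubature; zonotope.

## 1. Introduction

Anisotropic fractional Brownian fields (AFBF), due to Bonami and Estrade (2003), are Gaussian models for rough textures with preferred orientations. Their variograms are mixtures, over directions, of variograms of fractional Brownian motions (FBM). This makes them suitable for the turning-band method of Matheron (1973), which adds independent one-dimensional processes carried by finitely many lines.

Biermé, Moisan and Richard (2015), hereafter BMR, obtained a planar version of this method in which every band is simulated exactly. They direct each band along an integer vector $p$. A grid of step $1/r$ then projects into an arithmetic progression with $r|p|_1$ steps, where circulant embedding applies (Perrin *et al.*, 2002). With $n$ nearly equispaced bands, their bound (16) gives a variogram error of order $n^{-1-2H}$ for $H<1/2$, $n^{-2}\log n$ for $H=1/2$, and $n^{-2}$ for $H>1/2$. They estimate the work as $n$ Fourier transforms of length about $nr$, and reduce it by Dynamic Programming over a search range whose sufficiency they leave unproved.

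We ask what the best compromise between cost and error is, over all directions and all weights. Two groups of earlier results bear on this question.

The first concerns the number of bands, when every direction has the same price. For $H=1/2$ this is the approximation of a zonoid by zonotopes. The optimal order is $\delta^{-2(d-1)/(d+2)}$, by the lower bound of Bourgain, Lindenstrauss and Milman (1989) and the constructions of Bourgain and Lindenstrauss (1988), Matoušek (1996) and Siegel (2023). Other exponents are studied, as embeddings into $\ell_p^n$, by Li, Lin and Woodruff (2023) and Li (2026). These works do not control the arithmetic size of the directions.

The second concerns the cheapest rational point in a small cell. Its average denominator was estimated by Kruyswijk and Meijer (1977) on the line and by Marklof (2024) in higher dimensions. These results involve neither weights nor variograms.

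We solve the joint problem up to constant factors, for constant Hurst index, $L^q$ errors with $q\ge2$, and a class of topothesy functions that includes the isotropic field and the elementary fields of BMR. The main new fact is that an accurate field can put only a small weight on cheap directions, however many it uses. These directions lie in few hyperplanes, and weight on a hyperplane creates a cusp in the variogram. A two-scale construction shows that this obstruction and the classical one together give the exact cost. We also answer the question about the search range, and show that for $d\ge3$ and smooth topothesy the mean error needs polynomially fewer bands than the uniform error.

## 2. Limits of the turning-band method

### 2.1. Target fields

Fix $d\ge2$ and $H\in(0,1)$, and put $\alpha=2H$. The unit sphere $S\subset\mathbb R^d$ carries its uniform probability measure. For a finite signed measure $\nu$ on $S$, let
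$$T\nu(x)=\int|x\cdot u|^\alpha\,d\nu(u).$$
The AFBF $X$ with Hurst index $H$ and even topothesy function $c\ge0$ has spectral density $c(\zeta/|\zeta|)|\zeta|^{-2H-d}$. Use polar coordinates and the identity
$$|z|^\alpha=k_\alpha\int_{\mathbb R}(1-\cos tz)\,|t|^{-1-\alpha}dt .\tag{1}$$
After absorbing a constant into $c$, the semi-variogram of $X$ is $v_X=T\mu_X$ with $d\mu_X=c(u)\,du$. We consider two conditions on the measurable function $c$.

**(C1)** $c$ is bounded, and is bounded away from zero on some nonempty open set.

**(C2)** $c$ lies between two positive constants on a finite union of polyhedral cones with nonempty interiors, and vanishes elsewhere.

Condition (C2) implies (C1). It covers all positive continuous $c$, as well as the elementary fields of BMR. Under (C1), $v_X$ lies between two positive constants on $S$. The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the target field and on the exponent $q$ below.

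### 2.2. Bands and their heights

Given directions $\Theta=(u_i)_{i\le n}$ in $S$, weights $\Lambda=(\lambda_i)_{i\le n}$ in $[0,\infty)$, and independent standard FBM $Y_i$ of index $H$, the turning-band field is
$$X_{\Theta,\Lambda}(x)=\sum_i\sqrt{2\lambda_i}\,Y_i(x\cdot u_i).$$
Its semi-variogram is $v_{\Theta,\Lambda}=T\mu$, where $\mu=\sum_i\lambda_i\delta_{u_i}$.

If $u$ is parallel to a primitive integer vector $p$, its *height* is $\operatorname{ht}(u)=|p|_1$. Other directions have infinite height. The total height is $\operatorname{ht}(\Theta)=\sum_i\operatorname{ht}(u_i)$. As in Equation (17) of BMR, the cost of simulating the bands for the grid $r^{-1}\mathbb Z^d\cap[0,1]^d$, $r\ge2$, is
$$\mathcal C(\Theta)=\sum_i C(r\operatorname{ht}(u_i)),\tag{2}$$
where $C(l)\asymp l\log l$ for the Fast Fourier Transform.

### 2.3. Approximation error

For $1\le q\le\infty$, define
$$e_q=\|v_{\Theta,\Lambda}/v_X-1\|_{L^q(S)}.$$
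The Kolmogorov distance between $\mathcal N(0,a)$ and $\mathcal N(0,b)$ is comparable to $\min(1,|a/b-1|)$. Thus $e_\infty$, when small, is comparable to the largest pointwise Kolmogorov distance, which is the theoretical criterion of BMR. The error $e_1$ is the spherical analogue of their numerical criterion. Put
$$\sigma(q)=1+2H+\frac{d-2}{q},\qquad N_q(\delta)=\delta^{-\frac{d-1}{\sigma(\min(q,2))}},\qquad Q_q(\delta)=\delta^{-\frac{d-1}{d\,\sigma(q)}}.$$

**Theorem 2.1.** *Assume (C1) and let $1\le q\le\infty$. There are $\kappa,\delta_0>0$ such that every turning-band field with $e_q\le\delta\le\delta_0$ has at least $\kappa N_q(\delta)$ bands of height greater than $\kappa Q_q(\delta)$.*

The proof is in Appendix A, Sections 1 and 2. Counting integer vectors would only force heights of order $N_q(\delta)^{1/d}$. This is polynomially smaller than $Q_q(\delta)$ whenever $d\ge3$ and $q>2$.

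For the uniform error, other band processes do not help.

**Corollary 2.2.** *Assume (C1). Let the band processes be independent and centered, with stationary increments and arbitrary continuous semi-variograms $v_i$. Suppose that $|\sum_iv_i(x\cdot u_i)/v_X(x)-1|\le\delta\le\delta_0$ for $0<|x|\le s_0$. Then the conclusion of Theorem 2.1 holds with $q=\infty$.*

*Proof.* Taking $x=su_i$ shows that $g_i(s)=s^{-\alpha}v_i(s)$ is bounded on $(0,s_0]$. Along some sequence $\varepsilon\to0$, the average of each $g_i$ over $[\varepsilon,s_0]$ for the measure $ds/s$ has a limit $\lambda_i$. For fixed $|t|\le1$, the average of $s^{-\alpha}v_i(st)$ then tends to $\lambda_i|t|^\alpha$. Averaging the hypothesis along rays gives an FBM turning-band field with the same directions and $e_\infty\le\delta$. □

The bound also applies on fine grids. Let $\gamma=\min(\alpha,1)$, and suppose that the relative error is at most $\delta\le1$ at all nonzero differences of grid points. The coordinate directions show that $\mu$ has bounded mass, so the error is $\gamma$-Hölder on $S$ with a bounded constant. Hence $e_\infty\lesssim\delta+r^{-\gamma}$, which is $O(\delta)$ once $r\ge\delta^{-1/\gamma}$.

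## 3. Simulation at optimal cost

### 3.1. Choice of bands and weights

**Theorem 3.1.** *Assume (C2). Let $2\le q\le\infty$, or let $d=2$ and $1\le q\le\infty$. For every $\delta\in(0,1)$ there is a turning-band field with*
$$e_q\le\delta,\qquad n\lesssim N_q(\delta),\qquad\operatorname{ht}(\Theta)\lesssim N_q(\delta)\,Q_q(\delta).$$

The proof is in Appendix A, Sections 3 and 4. We first take a cheapest direction in each small cell and correct the weights so that polynomials are integrated exactly. This explicit step suffices if $d=2$ or $q=2$. Otherwise we discard most of these directions without raising the order of their average height. That second step is an existence argument.

In this construction all heights are bounded by a power of $1/\delta$. The two theorems therefore give the following.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, for small $\delta$, the least total height compatible with $e_q\le\delta$ is $\asymp N_q(\delta)Q_q(\delta)$. If $C(l)\asymp l\log l$, the least cost is, uniformly in $r\ge2$,*
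$$\asymp r\log(r/\delta)\,N_q(\delta)\,Q_q(\delta).$$

The same field also minimizes the order of the number of bands, and so the work of adding them on the grid.

Below $q=2$, the concentration of the error near a few rational directions becomes an advantage.

**Theorem 3.3.** *Let $c$ be $C^\infty$ and not identically zero, and let $1\le q\le2$. For every $\delta\in(0,1)$ there is a turning-band field with $e_q\le\delta$ and $O(N_q(\delta))$ bands, each of height $O(\delta^{-1/\sigma(q)})$. By Theorem 2.1, this number of bands has optimal order.*

The proof is in Appendix A, Section 5. The idea that lattices do unusually well in $L^1$ comes from half-space discrepancy (Beck and Chen, 1993; Chen and Travaglini, 2011).

### 3.2. The search range in Dynamic Programming

Let $d=2$, $-\pi/2\le\theta_-<\theta_+\le\pi/2$ and $0<\varepsilon<\pi/2$. A finite set $\Theta$ of rational directions in $(\theta_-,\theta_+)$ is *admissible* if all gaps of $\Theta\cup\{\theta_-,\theta_+\}$ are at most $\varepsilon$. BMR minimize (2) over admissible subsets of $\mathcal V_N$, the set of primitive directions with $|p|_\infty\le N$. They suggest that $N=1+\lceil\cot\varepsilon\rceil$ gives the unrestricted optimum.

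**Proposition 3.4.** *If $C\ge0$ and $C(l+l')\ge C(l)+C(l')$, as for $C(l)=l\log l$, the unrestricted minimum is attained in $\mathcal V_N$ with $N=\lceil\cot\varepsilon\rceil$. For the padded cost $C(l)=2^{\lceil\log_2l\rceil}\lceil\log_2l\rceil$, this range gives the minimum within a factor $4$, but even $N=1+\lceil\cot\varepsilon\rceil$ can miss it.*

*Proof.* Suppose that an admissible set contains $p$ with $|p|_\infty>\lceil\cot\varepsilon\rceil$. By reflection we may assume that both coordinates of $p$ are positive. Write $p=a+b$, where the Farey parents $a,b$ have nonnegative integer coordinates and $|\det(a,b)|=1$.

Let $p_j=|p|_\infty\ge2$. If $a_j$ or $b_j$ were zero, the determinant would force $p_j=1$. Therefore
$$a\cdot b\ge a_jb_j\ge p_j-1\ge\cot\varepsilon .$$
The angle between $a$ and $b$ has tangent $1/(a\cdot b)$, so it is at most $\varepsilon$. Replace $p$ by those of $a,b$ that lie in $(\theta_-,\theta_+)$. Every new gap is contained in an old gap or in the angle between $a$ and $b$, so the set stays admissible. The cost does not increase, and $\sum|p|_1^2$ strictly decreases. Iteration proves the first claim. The second follows because the padded cost lies between $l\log_2l$ and $4l\log_2l$ for $l\ge2$.

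For the last claim, take $r$ a power of two, $\tan\varepsilon=1/4$ and $\theta_\pm=\arctan(1/6)\pm\varepsilon$. The only admissible singleton is $\{(6,1)\}$, with cost $C(7r)=C(8r)$. An admissible subset of $\mathcal V_5$ therefore has at least two elements. One has its angle in $(0,\varepsilon]$, hence height at least $5$, and already costs at least $C(8r)$. □

The error estimate of Proposition 5 in Appendix A holds for any choice of one node per subcell. For an elementary field, the output of Dynamic Programming thus admits weights with $e_\infty\lesssim\varepsilon^{1+2H}$. Comparison with the nodes of that proposition bounds its cost by $O(r\log(r/\varepsilon)\,\varepsilon^{-3/2})$. With these weights, the algorithm of BMR attains the optimal order.

## 4. Applications

### 4.1. Planar fields with a varying Hurst function

When the Hurst index is a function $h$ of the direction, the band of direction $u_i$ carries an FBM of index $h(u_i)$.

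**Proposition 4.1.** *Let $d=2$ and assume (C2). Let $h$ be piecewise $C^3$, up to the endpoints of the pieces, with values in a compact subset of $(0,1)$, and put $H=\inf h$. For every $n$ there is a turning-band field with $O(n)$ bands and total height $O(n^{3/2})$ such that, on every fixed compact set,*
$$|v_{\Theta,\Lambda}-v_X|\lesssim n^{-1-2H}.$$

The proof is in Appendix A, Section 6. Under these assumptions it removes the logarithm at $H=1/2$ and the saturation at $n^{-2}$ from Proposition 2.3 of BMR. Theorem 2.1 shows that neither exponent can be improved when $h$ is constant.

### 4.2. The Lévy Brownian field and zonotopes

Take $H=1/2$ and $c$ constant. For $d=3$, a uniform error $\delta$ needs about $\delta^{-4/5}$ bands. That many shortest integer vectors have total height $\asymp\delta^{-16/15}$, whereas the true optimum is $\asymp\delta^{-17/15}$.

Here $v_{\Theta,\Lambda}$ is the support function of a zonotope and $v_X$ is that of a ball. By Theorems 2.1 and 3.3, the best $L^1(S)$ error between these support functions, with $n$ segments, has order $n^{-d/(d-1)}$. The known order for the Hausdorff distance is $n^{-(d+2)/(2d-2)}$.

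## 5. Conclusion

For constant Hurst index and under (C2), the optimal cost of rational turning bands is now known up to constants for every $L^q$ error in the plane, and for $q\ge2$ in all dimensions. For $d\ge3$, $q<2$ and smooth $c$, we have determined the number of bands but not the cost. In that case our results place the least total height between constant multiples of $N_q(\delta)^{1+1/d}$ and $N_q(\delta)^{1+1/(d-1)}$.

## Appendix A: detailed results and proofs

Throughout, $D=d-1$ and $q'$ is the exponent conjugate to $q$. Note that $\sigma(1)=D+\alpha$, $\sigma(2)=d/2+\alpha$, and $\sigma$ is affine in $1/q$.

In Sections 1 and 2, $\mu$ is the measure of a field with $e_q\le\delta$, and $\nu=\mu-\mu_X$. Thus $\|T\nu\|_q\lesssim\delta$.

### 1. The weight of cheap directions

**Lemma 1.** *If $Q\ge1$ and $L\ge Q^{d/D}$, then*
$$\mu\{u:\operatorname{ht}(u)\le Q\}\lesssim Q^{d/D}/L+\delta L^{\sigma(q)}.$$

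*Proof.* We start with a classical covering by hyperplanes (see Bárány *et al.*, 2001). Put $M=\lceil Q^{1/D}\rceil$. If $|p|_1\le Q$, the map $m\mapsto m\cdot p$ takes at most $MQ+1<(M+1)^d$ values on $\{0,\dots,M\}^d$. So $p$ is orthogonal to a nonzero integer vector $m$ with $|m|_\infty\le M$.

Let $Z\subset S$ be the set of normalizations of all nonzero integer vectors with $|m|_\infty\le M$, and put $\eta=1/L$. Then $|Z|\lesssim Q^{d/D}\le L$. Nonparallel integer vectors satisfy $|m\wedge m'|\ge1$, so distinct points of $Z$ are at distance $\gtrsim M^{-2}\gtrsim\eta$.

For a positive definite matrix $A$ and a standard Gaussian vector $g$, computing $\mathbb E|Ag\cdot u|^\alpha$ in polar coordinates gives
$$|Au|^\alpha=\frac{k_{d,\alpha}}{\det A}\int_S|x\cdot u|^\alpha|A^{-1}x|^{-d-\alpha}dx.\tag{3}$$
Take $A^2=zz^{\mathsf T}+\tau I$ with $z\in Z$ and $\eta^2\le\tau\le3\eta^2$. For $u\in S$, the left side is $f(\tau)=((z\cdot u)^2+\tau)^{\alpha/2}$. On the right side,
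$$(\det A)^{-1}|A^{-1}x|^{-d-\alpha}\lesssim\eta^{-D}W_z(x),\qquad W_z(x)=\bigl(1+\operatorname{dist}(x,\pm z)/\eta\bigr)^{-d-\alpha}.$$

Define $\Phi_z(u)=2f(2\eta^2)-f(\eta^2)-f(3\eta^2)$. It equals $-\eta^4f''(\tau)$ at an intermediate $\tau$. Since $0<\alpha<2$,
$$\Phi_z(u)\asymp\eta^\alpha(1+|z\cdot u|/\eta)^{\alpha-4}.$$
Thus $\Phi_z$ is positive, it is $\gtrsim\eta^\alpha$ on $z^\perp$, and $\int\Phi_z\,d\mu_X\lesssim\eta^{\alpha+1}$. With $W=\sum_zW_z$, formula (3) and the positivity of $\mu$ yield
$$\eta^\alpha\mu\{\operatorname{ht}\le Q\}\lesssim\sum_z\int\Phi_z\,d\mu\lesssim|Z|\eta^{\alpha+1}+\eta^{-D}\int_SW\,|T\nu|.$$
Separation gives $\|W\|_\infty\lesssim1$, and $\|W\|_1\lesssim|Z|\eta^D\lesssim\eta^{D-1}$. Hence $\|W\|_{q'}\lesssim\eta^{(D-1)(1-1/q)}$. Apply Hölder's inequality and divide by $\eta^\alpha$. □

### 2. Proof of Theorem 2.1

The next lemma does not involve heights, so we may rotate coordinates and assume that $c$ is bounded below near the last coordinate vector. For a measure $\tau$ on $S$, let $\tilde\tau$ be the image of $|u_d|^\alpha d\tau(u)$ under the map $u\mapsto y=(u_1,\dots,u_D)/u_d$. Choose a centered ball $B\subset\mathbb R^D$, of radius at most $1$, such that $\tilde\mu_X$ has density at least $c_0>0$ on $2B$.

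Let $\varphi\ge0$ be smooth and radial, with integral $1$ and support in the unit ball. Put $\varphi_L=L^D\varphi(L\,\cdot)$.

**Lemma 2.** *For $1\le q\le2$, $L\ge1$ and measurable $G\subset B$,*
$$\Bigl|\int\varphi_L*\mathbf 1_G\,d\tilde\nu\Bigr|\lesssim L^{\sigma(q)}\|T\nu\|_q.$$

*Proof.* Write $\hat\varphi(\zeta)=F(|\zeta|)$ with $F$ an even Schwartz function, and define $\chi$ by $\hat\chi(t)=|t|^{D+\alpha}F(t)$. Splitting $\hat\chi$ into dyadic pieces and integrating by parts gives $|\chi(s)|\lesssim(1+|s|)^{-d-\alpha}$. By (1) and $\hat\chi(0)=0$,
$$\int\chi(s)|z-s|^\alpha ds=-k_\alpha\int|t|^{D-1}F(t)\cos(tz)\,dt.$$
Put $z=\omega\cdot y$ and integrate over $\omega\in S^{D-1}$. By Fourier inversion the result is a nonzero constant times $\varphi(y)$. Divide $\chi$ by that constant. Scaling and translating, we find that $f=\varphi_L*\mathbf 1_G$ satisfies
$$f(y)=\iint a(\omega,s)|\omega\cdot y-s|^\alpha ds\,d\omega,\qquad a(\omega,s)=L^{d+\alpha}\int_G\chi(L(s-\omega\cdot z))\,dz.$$

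We have $|a|\lesssim L^{D+\alpha}$ everywhere, and $|a|\lesssim|s|^{-d-\alpha}$ for $|s|\ge2$. The Fourier transform of $a$ in $s$ is a constant times $|t|^{D+\alpha}F(t/L)\widehat{\mathbf 1_G}(t\omega)$. Plancherel's theorem gives
$$\iint a^2\lesssim\|\mathbf 1_G\|_2^2\,\sup_t|t|^{d+2\alpha}F(t/L)^2\lesssim L^{d+2\alpha}.$$

Now set $x=(\omega,-s)/\sqrt{1+s^2}$. The surface element of $S$ is proportional to $(1+s^2)^{-d/2}ds\,d\omega$. Therefore
$$f(y)=\int_Sb(x)|x\cdot(y,1)|^\alpha dx,$$
where $b$ is a constant times $(1+s^2)^{(d+\alpha)/2}a$. The bounds above give $\|b\|_\infty\lesssim L^{\sigma(1)}$ and $\|b\|_2\lesssim L^{\sigma(2)}$. Hence $\|b\|_{q'}\lesssim L^{\sigma(q)}$.

The function $u\mapsto\int b(x)|x\cdot u|^\alpha dx$ equals $|u_d|^\alpha f(y)$ when $u_d\ne0$, and by continuity it vanishes when $u_d=0$. So $\int f\,d\tilde\nu=\int_Sb\,T\nu$, and Hölder's inequality concludes. □

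*Proof of Theorem 2.1.* Fix a small $\varepsilon>0$. The implied constants below do not depend on it. Put
$$L_1=(\varepsilon/\delta)^{1/\sigma(q)},\qquad Q=(\varepsilon L_1)^{D/d},\qquad L_2=(\varepsilon/\delta)^{1/\sigma(\min(q,2))}.$$
For small $\delta$, Lemma 1 shows that the bands of height at most $Q$ have total weight $O(\varepsilon)$.

Suppose that there are at most $\varepsilon L_2^D$ other bands. Remove from $B$ the balls of radius $1/L_2$ around their images, and call the remaining set $G$. Then $|G|\ge|B|-O(\varepsilon)$. The function $f=\varphi_{L_2}*\mathbf 1_G$ takes values in $[0,1]$ and vanishes at those images. For small $\delta$ it is supported in $2B$. Consequently
$$\int f\,d\tilde\mu=O(\varepsilon),\qquad\int f\,d\tilde\mu_X\ge c_0\bigl(|B|-O(\varepsilon)\bigr).$$
By Lemma 2, with exponent $\min(q,2)$, the two integrals differ by $O(\varepsilon)$. This is impossible when $\varepsilon$ is small enough. So more than $\varepsilon L_2^D$ bands have height greater than $Q$. □

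### 3. A cubature with small denominators

Assume (C2). Using evenness, project directions onto the faces of $[-1,1]^d$ where one coordinate equals $1$. Up to a null set, the support of $c$ becomes a finite union of simplices. Every point of a simplex has a relative neighborhood that is a parallelepiped, so finitely many parallelepipeds cover the simplex. Share the density equally among those that overlap.

It then suffices to approximate finitely many functions which, after permuting coordinates, have the form
$$\int_P|\xi\cdot y+s|^\alpha\rho(y)\,dy,\qquad x=(\xi,s)\in S.$$
Here $P\subset[-1,1]^D$ is a parallelepiped and $\rho\asymp1$ on $P$.

From now on we write $T\tau(x)=\int|\xi\cdot y+s|^\alpha d\tau(y)$ for measures on $\mathbb R^D$, and identify $\rho$ with $\rho\,dy$. An atom at a rational point $y\in P$ is a band of height at most $d\operatorname{den}(y)$, where $\operatorname{den}(y)$ is the least common denominator of the coordinates.

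Let $\Pi$ be the space of polynomials of degree at most $d+1$. Cut $P$ into $L^D$ congruent *cells of level $L$*, and each cell into $K^D$ congruent *subcells*. A *transversal* $U$ of a cell $J$ consists of one interior point in each subcell. The measure $\rho_U$ gives each of these points the $\rho$-mass of its subcell.

**Lemma 3.** *There is a power of two $K$, independent of $L$, with the following property. To each transversal $U$ of $J$ corresponds a linear map $R_U$, from signed measures on $J$ to signed measures on $U$, such that $R_U\tau-\tau$ annihilates $\Pi$. Moreover, let $\beta\ge0$ be carried by the interiors of the subcells and give them the same masses as $\rho$. Then, for all transversals $U,U'$,*
$$\tfrac12\rho_U\le\rho_U-R_U(\rho_{U'}-\beta)\le\tfrac32\rho_U.$$

*Proof.* Map $J$ affinely onto the unit cube. On $\Pi$, the form $K^{-D}\sum_{y\in U}g(y)g'(y)$ differs from the $L^2$ inner product by $O(1/K)$. It is therefore uniformly positive definite for large $K$. Let $g_\tau\in\Pi$ represent the functional $g\mapsto\int g\,d\tau$ for this form, and put $R_U\tau=K^{-D}\sum_{y\in U}g_\tau(y)\delta_y$.

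The measure $\tau=\rho_{U'}-\beta$ has zero mass on each subcell. Its functional has norm $O(\rho(J)/K)$, so the atoms of $R_U\tau$ are $O(K^{-D-1}\rho(J))$. The atoms of $\rho_U$ are $\gtrsim K^{-D}\rho(J)$. These constants do not depend on $K$, so a large $K$ works. □

Fix this $K$. For a cell $J$ of level $L$ with center $z_J$, put
$$E_J(x)=(1+L|\xi\cdot z_J+s|)^{-2}.$$

**Lemma 4.** *On $S$ we have $\sum_JE_J\lesssim L^{D-1}$. Let $\tau$ be a signed measure on $J$ that annihilates $\Pi$ and has total variation $O(L^{-D})$. Then, for $x,x'\in S$ with $|x-x'|\le1/L$,*
$$|T\tau(x)|\lesssim L^{-D-\alpha}E_J(x),\qquad|T\tau(x)-T\tau(x')|\lesssim L^{-D-\alpha}(L|x-x'|)^\gamma E_J(x).$$

*Proof.* If $|\xi|$ is below a small constant, every $E_J(x)$ is $O(L^{-2})$. Otherwise each set $\{j\le L|\xi\cdot z+s|<j+1\}$ contains $O(L^{D-1})$ centers. This proves the first claim.

Write $y=z_J+w/L$, so that $w=O(1)$, and put $t=L(\xi\cdot z_J+s)$. Then $T\tau(x)=L^{-\alpha}\int|t+\xi\cdot w|^\alpha d\tau$. For bounded $t$, both estimates follow from the local $\gamma$-Hölder continuity of $|\cdot|^\alpha$. For large $|t|$, subtract the Taylor polynomial of degree $d+1$ in $w$. The remainder and its first derivatives in $(t,\xi)$ are $O(|t|^{\alpha-d-2})=O(t^{-2})$. Passing from $x$ to $x'$ changes $(t,\xi)$ by $O(L|x-x'|)$. □

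**Proposition 5.** *Choose a transversal $U$ in each cell $J$ of level $L$, and let*
$$\mu_L=\sum_J\bigl[\rho_U-R_U(\rho_U-\rho|_J)\bigr].$$
*Then all weights of $\mu_L$ are $\asymp L^{-D}$, and $\|T(\mu_L-\rho)\|_q\lesssim L^{-\sigma(q)}$ for $2\le q\le\infty$. If each node has the least denominator in the interior of its subcell, then $\sum_y\operatorname{den}(y)\lesssim L^{D+D/d}$.*

*Proof.* Lemma 3 gives the weights, and Lemma 4 gives the case $q=\infty$. By interpolation, only $q=2$ remains for the error.

*The $L^2$ error.* Put $\nu=\mu_L-\rho$. Since $\nu$ annihilates $\Pi$, formula (1) gives
$$\int|\omega\cdot y-s|^\alpha d\nu(y)=-k_\alpha\int\hat\nu(t\omega)e^{its}|t|^{-1-\alpha}dt.$$
The parametrization of $S$ in Lemma 2 and Plancherel's theorem yield
$$\|T\nu\|_2^2\lesssim\int_{\mathbb R^D}|\hat\nu(\zeta)|^2|\zeta|^{-d-2\alpha}d\zeta.\tag{4}$$

Let $g\in L^2$ have its spectrum in the ball of radius $R$. Then $g=g*\psi_R$, where $\psi_R=R^D\psi(R\,\cdot)$ and $\psi$ is a fixed Schwartz function. Hence $|g|^2\lesssim|g|^2*|\psi_R|$, and
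$$\sum_J\sup_J|g|^2\lesssim\max(L,R)^D\|g\|_2^2.$$
For $R\ge L$, the Cauchy–Schwarz inequality now gives $|\int g\,d\nu|\lesssim(R/L)^{D/2}\|g\|_2$. For $R\le L$, subtract a Taylor polynomial on each cell and apply the same bound to the derivatives of order $d+2$. This gives $|\int g\,d\nu|\lesssim(R/L)^{d+2}\|g\|_2$. By duality,
$$\int_{|\zeta|\le R}|\hat\nu|^2\lesssim\min\bigl((R/L)^{2d+4},(R/L)^D\bigr).$$
Since $D<d+2\alpha<2d+4$, summing over $R=2^jL$, $j\in\mathbb Z$, bounds (4) by $O(L^{-d-2\alpha})$.

*The denominators.* This estimate is of the type proved by Marklof (2024), and we give a short argument. Khinchin's flatness theorem (see Kannan and Lovász, 1988) states that if a convex body in $\mathbb R^d$ has no integer point, then some nonzero integer linear form varies on it by at most a constant $w_d$.

Each subcell contains in its interior a cube $z+[-\eta,\eta]^D$ with $\eta\asymp1/L$. If its least denominator exceeds $\ell>2w_d$, the body
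$$\{(p,t):\ \ell/2\le t\le\ell,\ |p-tz|_\infty\le\eta\ell/2\}$$
has no integer point. So there is a nonzero $(m,m_0)\in\mathbb Z^D\times\mathbb Z$ with
$$\eta\ell|m|_1+\tfrac\ell2|m\cdot z+m_0|\le w_d.$$
This forces $0<|m|\lesssim L/\ell$ and $|m_0|\lesssim|m|$. As $1/L\lesssim1/(\ell|m|)$, the whole subcell lies within $O(1/(\ell|m|))$ of the hyperplane $m\cdot y+m_0=0$. Such subcells therefore have total volume
$$\lesssim\sum_{0<|m|\lesssim L/\ell}|m|\cdot\frac1{\ell|m|}\lesssim L^D\ell^{-d}.$$
Integrating this tail bound over $\ell\gtrsim L^{D/d}$ shows that the average denominator is $O(L^{D/d})$. □

Taking $L\asymp\delta^{-1/\sigma(q)}$ proves Theorem 3.1 when $q=2$. It also proves it when $d=2$, where $\sigma$ does not depend on $q$.

### 4. Proof of Theorem 3.1 for $d\ge3$

We need a balancing lemma. The use of partial colorings and chaining follows Matoušek (1996) and Siegel (2023), and the Gaussian pigeonhole step follows Giannopoulos (1997).

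**Lemma 6.** *Let $D\ge2$. Attach $2^j$ indices to each cell of level $M$, so that there are $n=2^jM^D$ indices. For each index $a$, let $\tau_a$ be a measure on its cell as in Lemma 4, and put $f_a=M^{D+\alpha}T\tau_a$. Then there are signs $\epsilon_a$ with*
$$\Bigl\|\sum_a\epsilon_af_a\Bigr\|_\infty\lesssim(n/M)^{1/2}.$$

*Proof.* Consider any set $I$ of $n'=\theta n$ indices. Write $E_a$ and $z_a$ for the envelope and the center of the cell of $a$, and put $V=\sum_{a\in I}E_a$. Lemma 4 gives $V\lesssim n/M$.

*Moments of $V$.* The functions $E_a$ decrease along rays, so the integral of $E_aE_b$ over $S$ is at most a constant times its integral over the unit ball. Since $|(z_a,1)\wedge(z_b,1)|\ge|z_a-z_b|$, a linear change of variables gives
$$\int_SE_aE_b\lesssim M^{-1}(1+M|z_a-z_b|)^{-1}.$$
For fixed $a$, there are $O(2^jt^D)$ indices $b$ with $1+M|z_a-z_b|\le t$. Ordering the indices by distance and using $D\ge2$, we get
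$$\sum_{b\in I}(1+M|z_a-z_b|)^{-1}\lesssim\sum_{i\le n'}(2^j/i)^{1/D}\lesssim(n/M)\,\theta^{1/2}.$$
Thus $\int V^2\lesssim(n/M)^2\theta^{3/2}$. Fix $k>D/\gamma$, so that $k>2$. Then
$$\int_SV^k\lesssim(n/M)^k\theta^{3/2}.\tag{5}$$

*A convex set of large Gaussian measure.* For $i\ge0$, let $\mathcal N_i$ be a maximal $2^{-i}/M$-separated subset of $S$. For $i\ge1$, give each $x\in\mathcal N_i$ a nearest point $x^-\in\mathcal N_{i-1}$. Put
$$F_{0,x}=(f_a(x))_{a\in I},\qquad F_{i,x}=(f_a(x)-f_a(x^-))_{a\in I}.$$
By Lemma 4, $|F_{i,x}|^2\lesssim2^{-2i\gamma}V(x)$. The function $V$ changes by a bounded factor over distances $1/M$, so $\sum_{x\in\mathcal N_i}V(x)^k\lesssim2^{iD}M^D\int V^k$. Define
$$\Omega=\{g\in\mathbb R^I:\ |g\cdot F_{i,x}|\le2^{-i\gamma/2}\Delta\ \text{ for all }i\text{ and }x\in\mathcal N_i\}.$$

Let $\mathbb P$ be the standard Gaussian measure. By the inequality of Šidák (1967), the measure of an intersection of symmetric slabs is at least the product of their measures. In one dimension, $-\log\mathbb P([-t,t])\lesssim t^{-2k}$ for all $t>0$. Using (5) and $M^D\theta\le n'$, we obtain
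$$-\log\mathbb P(\Omega)\lesssim\Delta^{-2k}\sum_i2^{i(D-\gamma k)}M^D\int V^k\lesssim\Delta^{-2k}(n/M)^k\theta^{1/2}n'.$$
Taking $\Delta$ to be a large constant times $(n/M)^{1/2}\theta^{1/(4k)}$ ensures that $\mathbb P(\Omega)\ge e^{-n'/16}$.

*Coloring.* For $\epsilon\in\{-1,1\}^I$, the symmetry of $\Omega$ gives $\mathbb P(\Omega+\epsilon/4)\ge e^{-n'/32}\mathbb P(\Omega)$. So some point belongs to at least $2^{n'}e^{-3n'/32}$ of these translates. By Hoeffding's inequality, a Hamming ball of radius $n'/4$ has at most $2^{n'}e^{-n'/8}$ elements. Hence two intersecting translates come from vectors $\epsilon,\epsilon'$ that differ in more than $n'/4$ places.

The vector $g=(\epsilon-\epsilon')/2$ lies in $4\Omega$ and assigns signs to more than a quarter of $I$. Telescoping along the nets, then using continuity, gives $\|\sum g_af_a\|_\infty\lesssim\Delta$. Start from the set of all indices and repeat on those left without a sign. At step $i$ we have $\theta\le(3/4)^i$, so the bounds sum to $O((n/M)^{1/2})$. □

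*Proof of Theorem 3.1.* Choose powers of two
$$M\asymp\delta^{-1/\sigma(2)},\qquad L\asymp\delta^{-1/\sigma(q)},\qquad L\ge KM.$$
This is possible because $\sigma(q)\le\sigma(2)$. Let $\mu_L$ be the measure of Proposition 5, with least denominators. Every subcell of level $M$ is a union of cells of level $L$, so it has the same mass under $\mu_L$ as under $\rho$.

*An unbiased local rule.* We build a random rule that is both unbiased and exact on polynomials, in the spirit of Haber (1969). Let $J$ be a cell of level $M$, and put $\beta=\mu_L|_J$. Draw two independent transversals $U,U'$ by choosing in each subcell a node of $\mu_L$, with probability proportional to its weight. Set
$$\pi_J=\tfrac12\bigl[\rho_U-R_U(\rho_{U'}-\beta)\bigr]+\tfrac12\bigl[\rho_{U'}-R_{U'}(\rho_U-\beta)\bigr].$$
By Lemma 3, $\pi_J$ is positive, has at most $2K^D$ atoms, and agrees with $\beta$ on $\Pi$. Since $\mathbb E\rho_U=\beta$ and $U,U'$ are independent, $\mathbb E\pi_J=\beta$.

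Call $\sum_{y\in U\cup U'}\operatorname{den}(y)$ the *price* of an outcome. Each node is drawn with probability $O((M/L)^D)$. By Proposition 5, the expected prices of all cells add up to $O(M^DL^{D/d})$.

*Selecting one outcome per cell.* A *$j$-list* consists of $2^j$ outcomes in each cell, with repetitions allowed. Its measure and its price are obtained by averaging within each cell and summing over cells. There are finitely many outcomes. By the law of large numbers, for some large $j$ there is a $j$-list of price $O(M^DL^{D/d})$ whose measure $\bar\mu$ satisfies $\|T(\bar\mu-\mu_L)\|_\infty\le M^{-\sigma(2)}$.

Given a $(j+1)$-list, group its outcomes within each cell into pairs $(\pi_a,\pi'_a)$. Keep $\pi_a$ if $\epsilon_a=1$, and $\pi'_a$ otherwise. The resulting $j$-list has a measure that differs from the previous one by $2^{-j-1}\sum_a\epsilon_a(\pi_a-\pi'_a)$. With the signs of Lemma 6, the transform of this difference is uniformly
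$$\lesssim2^{-j}M^{-D-\alpha}(2^jM^{D-1})^{1/2}=2^{-j/2}M^{-\sigma(2)}.$$
Reversing all signs preserves this bound and reverses the change in price. We may therefore assume that the price does not increase.

Continue down to $j=0$. We obtain a positive measure $\mu$ with $O(M^D)$ atoms, total height $O(M^DL^{D/d})$, and
$$\|T(\mu-\rho)\|_q\lesssim M^{-\sigma(2)}+L^{-\sigma(q)}.$$
Sum over the finitely many parallelepipeds, and take the constants in $M$ and $L$ large enough to make $e_q\le\delta$. □

### 5. Proof of Theorem 3.3

A smooth even partition of unity reduces the problem to approximating $T\rho$, with $\rho\ge0$ smooth and compactly supported in $\mathbb R^D$. Take
$$\mu=L^{-D}\sum_{y\in L^{-1}\mathbb Z^D}\rho(y)\delta_y.$$
This gives $O(L^D)$ bands of height $O(L)$.

Fix $x=(\xi,s)\in S$ with $\xi\ne0$, put $\omega=\xi/|\xi|$, and let $f(y)=|\xi\cdot y+s|^\alpha\rho(y)$. Write a frequency as $\zeta=\zeta_1\omega+\zeta'$ with $\zeta'\perp\omega$. Integrating first over $\omega^\perp$ gives
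$$\hat f(\zeta)=\int\bigl||\xi|t+s\bigr|^\alpha g(t)e^{-i\zeta_1t}dt,$$
where $g$ has support in a fixed interval and $\|g\|_{C^3}\lesssim(1+|\zeta'|)^{-d-3}$.

Let $\tau=\min(1,|t+s/|\xi||)$. The function $||\xi|t+s|^\alpha g(t)$ is $O(\tau^\alpha\|g\|_{C^3})$, and its third derivative is $O(\tau^{\alpha-3}\|g\|_{C^3})$. Its third difference with step $b\le1$ therefore has $L^1$ norm $O(b^{1+\alpha}\|g\|_{C^3})$. Taking $b=\pi/|\zeta_1|$ when $|\zeta_1|\ge\pi$, we find
$$|\hat f(\zeta)|\lesssim(1+|\zeta_1|)^{-1-\alpha}(1+|\zeta'|)^{-d-3}\lesssim|\zeta|^{-1-\alpha}(1+|\zeta'|)^{-d}.$$

Poisson summation now gives
$$|T(\mu-\rho)(x)|\lesssim\sum_{m\in\mathbb Z^D\setminus\{0\}}(L|m|)^{-1-\alpha}\bigl(1+L\operatorname{dist}(m,\mathbb R\omega)\bigr)^{-d}.$$
Grouping the terms by the integer part of $|m\cdot\omega|$ shows that this sum is $O(L^{-1-\alpha})$, which also justifies the summation formula.

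When $x$ is uniform on $S$, the vector $\omega$ is uniform on $S^{D-1}$, and the last factor has mean $O((L|m|)^{1-D})$. The $L^1$ error is thus
$$\lesssim\sum_{m\ne0}(L|m|)^{-D-\alpha}\lesssim L^{-\sigma(1)}.$$
Interpolation gives $e_q\lesssim L^{-\sigma(q)}$. Take $L\asymp\delta^{-1/\sigma(q)}$. □

### 6. Proof of Proposition 4.1

By (1), the semi-variogram is a finite sum of integrals $\int_Pg(y)\rho(y)\,dy$. Here $P$ is an interval on which $h$ is $C^3$ and $\rho\asymp1$, and $g(y)=|\xi y+s|^{2h(y)}$. Use the measure $\mu_L$ of Proposition 5 with $L=n$. It has $O(n)$ atoms and total height $O(n^{3/2})$.

Let $x=(\xi,s)\ne0$ range over a bounded set. Put $w=|\xi y+s|$ and $\tau=\min(1,|y+s/\xi|)$, with $\tau=1$ if $\xi=0$. Then $w\lesssim\tau$. With $\alpha=2\inf h$, differentiation of $g=\exp(2h\log w)$ gives
$$g\lesssim\tau^\alpha,\qquad|g'''|\lesssim w^\alpha\bigl(1+|\log w|+\tau^{-1}\bigr)^3\lesssim\tau^{\alpha-3}.$$

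The $O(1)$ cells on which $\min\tau<1/L$ contribute $O(L^{-1-\alpha})$ to the error. On every other cell, exactness for quadratics bounds the error by $O(L^{-4}(\min\tau)^{\alpha-3})$. Since $\alpha<2$, these contributions add up to
$$O\Bigl(L^{-3}+L^{-1-\alpha}\sum_{j\ge1}j^{\alpha-3}\Bigr)=O(L^{-1-\alpha}).\qquad\square$$
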